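# Sufficient Extensions of Linear Causal Abstractions without Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal sufficient extension completes a partial abstraction of a linear causal model with the abstract variables needed to remove hidden confounding. The low-level graph determines these extensions, but an extension may support an exact abstract model only for some low-level weights. We ask whether those weights must be fine-tuned. For every graph, we prove that their codimension is the least number of independent circulations that a witness of graphical consistency hides from the abstract graph. This *tuning number* is computable in polynomial time, and it can vanish for extensions that merge many confounders. For a treatment and an outcome with one complete layer of confounders, we find the exact outcome size at which an extension becomes consistent with positive probability. For wide and for narrow treatments, we also find the threshold for probability one, which depends on parity and on nonsingular bilinear maps. Finally, we give a randomized polynomial-time test of whether the relevant sets generically determine the abstraction function, and we prove that deciding consistency for given weights is complete for the existential theory of the reals.

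## 1 Introduction

Large causal models are usually understood through a few aggregate quantities. Causal abstraction makes this practice precise by requiring aggregation to commute with interventions (Rubenstein et al., 2017; Beckers and Halpern, 2019). For linear models, the requirement is a system of equations in the low-level weights (Massidda et al., 2024). One might therefore expect exact abstractions to exist only in specially built models.

Massidda et al. (2026) start from a few abstract variables, such as a treatment and an outcome, and add further ones until the abstract model is causally sufficient. They call the results *minimal sufficient extensions* (MiSE) and enumerate them from the low-level graph. They then observe that an extension can fail to be *parametrically consistent*: for the weights at hand, no abstraction function may have the prescribed supports. Their algorithm dataRSE filters out such extensions, given the abstraction coefficients of the initial variables. Their experiments generate the low-level weights from the abstraction that is to be recovered.

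This leaves a question open. *Which extensions are parametrically consistent in a model that nobody has tuned?* We study it when only the supports of the abstract variables are prescribed, as in the definition of the MiSE. We make three contributions.

1. We express the codimension of the consistent weights in terms of the low-level graph and compute it in polynomial time. This characterizes the extensions that need no fine-tuning. It also shows that an outcome with $r$ relevant variables pays for at most $r-1$ merges (Section 3).
2. We show that this bound is attained, and we determine thresholds for almost sure consistency. For a large enough outcome, every extension of a complete treatment–outcome graph is almost surely consistent (Section 4).
3. We characterize when the supports generically determine the abstraction function. We also prove that consistency for specific weights is $\exists\mathbb R$-complete (Section 5).

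## 2 Background

We use the framework of Massidda et al. (2026). A linear Additive Noise Model (ANM) $\mathcal L$ has equations $\mathbf x=\mathbf xW+\mathbf e$, with independent exogenous terms of finite, non-zero variance. Its graph $\mathcal G_X$ is acyclic, with $d$ variables and $q$ edges. We denote low-level variables by $u,v$, and we let the weights $w_{vu}$ range over $(\mathbb R\setminus\{0\})^q$. An abstract ANM $\mathcal H$ has variables $Y_1,\dots,Y_b$ and weights $M$. We write $\mathcal L^\iota(\mathbf e)$ for the solution of $\mathcal L$ under a hard intervention $\iota$.

**Definition 1 (Strong $T$-Abstraction).** Let $T\in\mathbb R^{d\times b}$ have rank $b$. Then $\mathcal H$ is a strong $T$-abstraction of $\mathcal L$ if there is a matrix $S\in\mathbb R^{d\times b}$ such that every hard intervention $\jmath$ on $\mathcal H$ is matched by a hard intervention $\iota$ on $\mathcal L$ with $\mathcal L^\iota(\mathbf e)T=\mathcal H^\jmath(\mathbf eS)$ for all $\mathbf e\in\mathbb R^d$. The support $R_i$ of the $i$-th column of $T$ is the *relevant set* of $Y_i$.

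**Definition 2 (Minimal Sufficient Extensions).** Let $R=(R_1,\dots,R_b)$ be disjoint non-empty sets of variables.

- A directed path is *$R$-direct* if none of its interior variables is relevant. The abstract graph $\mathcal G_Y$ has an edge $i\to j$, for $i\ne j$, when such a path runs from $R_i$ to $R_j$.
- $R$ is *graphically consistent* if, for each edge $i\to j$, every variable of $R_i$ starts an $R$-direct path to $R_j$.
- The *block* $B_i$ consists of $R_i$ and the non-relevant variables with an $R$-direct path to $R_i$. We call $R$ *sufficient* if its blocks are disjoint.
- $R'\supseteq R$ belongs to $\operatorname{MiSE}(R)$ if it is graphically consistent and sufficient, while no $R''$ with $R\subseteq R''\subsetneq R'$ is sufficient.

Graphical consistency makes $\mathcal G_Y$ acyclic (Massidda et al., 2026). As in that work, we discard the variables that lie in no block. If $R$ is graphically consistent and sufficient, its blocks then partition the variables, and Definition 2 gives two facts.

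- **(B1)** An edge from $B_i$ to a different block $B_j$ starts in $R_i$, and then $i\to j$.
- **(B2)** If $i\to j$, every variable of $R_i$ has a child in $B_j$. Every non-relevant variable has a child in its own block.

**Definition 3 (Parametric Consistency).** $R$ is parametrically consistent on $\mathcal L$ if $\mathcal L$ has a strong $T$-abstraction with relevant sets $R$ in which the support of $M$ is $\mathcal G_Y$ and the support of the $i$-th column of $S$ is $B_i$.

Massidda et al. (2026) obtain the two support conditions from their standing assumptions of faithfulness and no cancelling paths. We use those assumptions only through these conditions.

Rescaling the columns of $T$ preserves abstraction, so we compare abstraction functions *up to scale*. In a semialgebraic set, "almost every" means outside a semialgebraic subset of smaller dimension. We use Sard's theorem and the standard dimension theory of images and fibres of semialgebraic maps (Bochnak et al., 1998).

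## 3 Theory of Fine-Tuned Abstractions

Fix a graphically consistent and sufficient $R$, for instance a minimal sufficient extension. Let $r_i=|R_i|$, let $c_i$ be the number of children of $Y_i$, and let $\mathcal C$ be the set of weights for which $R$ is parametrically consistent. We say that $R$ *needs fine-tuning* if $\mathcal C$ has Lebesgue measure zero.

We start from an entrywise form of the block equations of Massidda et al. (2024). Write $t_v$ and $s_v$ for the non-zero entries in row $v$ of $T$ and $S$, and set $t_v=0$ for non-relevant $v$.

**Lemma 4 (Consistency Equations).** $W\in\mathcal C$ if and only if there are non-zero numbers $s_v$ (for all $v$), $t_v$ (for relevant $v$) and $m_{ij}$ (for $i\to j$) such that
$$s_v=t_v+\sum_{u\in \operatorname{Ch}(v)\cap B_i}w_{vu}s_u\qquad(v\in B_i),\tag{1}$$
$$m_{ij}t_v=\sum_{u\in \operatorname{Ch}(v)\cap B_j}w_{vu}s_u\qquad(v\in R_i,\ i\to j).\tag{2}$$
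These solutions correspond bijectively to the consistent abstraction functions.

*Proof.* See Appendix A.1.

### 3.1 Hidden Circulations

Graphical consistency asks for certain paths to exist. Fine-tuning turns out to depend on the cycles that these paths are forced to form.

**Definition 5 (Split Graph and Witnesses).** The *split graph* is obtained from $\mathcal G_X$ as follows. For each relevant $v$, add a copy $v^\circ$ and an edge $v\to v^\circ$ of weight one. Replace each edge $v\to u$ from $R_i$ to a different block $B_j$ by an edge $v^\circ\to u$ with the same weight and with *label* $ij$.

A *fan* is either the set of all edges leaving an original variable, or the set of all edges with label $ij$ leaving $v^\circ$, where $v\in R_i$ and $i\to j$. A *witness* is a choice of one edge from every fan.

Fans are non-empty by (B2). Following the edges of a witness produces all the paths required by graphical consistency.

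**Definition 6 (Tuning Number).** A *circulation* assigns real numbers to edges so that inflow equals outflow at every node. It is *hidden* if, for each label, its values on the edges with that label sum to zero. The *tuning number* $\delta(R)$ is the minimum, over all witnesses, of the dimension of the space of hidden circulations supported on the witness.

In other words, a circulation is hidden when its image in the abstract graph is zero. We also define the *load*
$$\ell=\sum_{i=1}^b(c_i-1)(r_i-1),$$
to which abstract sinks contribute negatively or not at all.

**Theorem 7 (Fine-Tuning).** Let $R$ be graphically consistent and sufficient on any acyclic graph $\mathcal G_X$.

1. $\mathcal C$ is a non-empty semialgebraic set of dimension $q-\delta(R)$. Hence $R$ needs fine-tuning if and only if every witness carries a non-zero hidden circulation. If $\delta(R)=0$, an open set of positive weights has abstractions with positive coefficients, in which no paths cancel.
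2. For almost every $W\in\mathcal C$, the consistent abstraction functions up to scale form a manifold of dimension $\delta(R)-\ell$.
3. $\delta(R)$ is computable in deterministic polynomial time.

*Proof.* See Appendix A.2.

**Example 8 (Two Triangles and a Hexagon).** Take a confounder $\{1,2\}$, a treatment $\{3,4\}$ and an outcome $\{5,6\}$, with edges $1\to3\to5$ and $2\to4\to6$.

*(a.)* Add $1\to5$ and $2\to6$. Both triangles map onto the abstract triangle, so their difference is hidden and $\delta=1$. Indeed, consistency requires the coincidence
$$\frac{w_{13}w_{35}}{w_{15}}=\frac{w_{24}w_{46}}{w_{26}}.$$

*(b.)* Add $1\to6$ and $2\to5$ instead. The only cycle is a hexagon, which winds twice around the abstract triangle, so $\delta=0$. The equations reduce to
$$\left(\frac{t_5}{t_6}\right)^2=\frac{w_{16}w_{24}w_{46}}{w_{13}w_{25}w_{35}}.$$
An exact abstraction exists whenever the product of the six weights is positive.

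The two cases have the same abstract graph, the same relevant sets and the same degrees.

### 3.2 Counting Conditions

Example 8 shows that sizes alone cannot determine $\delta$. They do when the relevant sets are completely connected. For a set $U$ of abstract variables, let
$$\ell(U)=\sum_{i\in U}\big(|\operatorname{Ch}(i)\cap U|-1\big)(r_i-1).$$

**Proposition 9 (Load Bound).** We have $\delta(R)\ge\max_U\ell(U)$. Equality holds if, for each edge $i\to j$, every variable of $R_i$ is a parent of every variable of $R_j$.

*Proof.* See Appendix A.3.

For instance, with relevant sets of size $r$, Graphs A–D of Massidda et al. (2026) require at least $3(r-1)$, $6(r-1)$, $6(r-1)$ and $8(r-1)$ coincidences among the weights.

**Corollary 10 (Compression Budget).** Let $R'\in\operatorname{MiSE}(R)$ for any graphically consistent $R$. Every abstract sink of $R'$ is an initial variable, and
$$\delta(R')\ \ge\sum_{Y_i\text{ new}}(r_i-1)-\sum_{Y_i\text{ sink}}(r_i-1).$$
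If the abstraction coefficients of the sinks are fixed independently of $W$, then $R'$ needs fine-tuning as soon as one new relevant set has two or more elements.

*Proof.* See Appendix A.4.

The first sum counts the merges that the extension performs. Without fine-tuning, each merge uses up at least one degree of freedom in the definition of the sinks.

## 4 Almost Sure Consistency

When $\delta=0$, random weights are consistent with positive probability. By Example 8(b), this probability can be less than one. We now ask when it equals one.

Consider the *complete treatment–outcome graph*. It has initial relevant sets $R_T$ and $R_O$, of sizes $r_T$ and $r_O$, and $n$ further variables. Each further variable is a parent of all of $R_T\cup R_O$, and each variable of $R_T$ is a parent of all of $R_O$. There are no other edges. The minimal sufficient extensions are exactly the partitions of the $n$ confounders.

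A bilinear map is *nonsingular* if it vanishes only when one of its arguments is zero. Let $\alpha\#\beta$ be the least $h$ for which there is a nonsingular bilinear map $\mathbb R^\alpha\times\mathbb R^\beta\to\mathbb R^h$.

**Theorem 11 (Consistency Thresholds).** Partition the confounders into $k$ sets of sizes $r_1,\dots,r_k$, of which $k_{\rm odd}$ are odd. Draw the weights from an everywhere positive density, and let $P$ be the probability that this extension is parametrically consistent.

1. $P>0$ if and only if $r_O>n-k$.
2. If $r_T\ge r_O$, then $P=1$ if and only if $r_O>n-k_{\rm odd}$.
3. If $r_T\le\min_{1\le i\le k}r_i$, then $P=1$ if and only if $r_O>n+r_T-\big((k+1)\#r_T\big)$.
4. If $r_O>n$, then $P=1$ for every $r_T$. Moreover, the outgoing coefficients $(m_{iT},m_{iO})$ of the new variables can almost surely be chosen pairwise non-collinear.

*Proof.* See Appendix A.5.

Part 1 shows that the budget of Corollary 10 is attained. The inconsistent extension exhibited by Massidda et al. (2026) has $n=3$ and $k=r_T=r_O=1$. By part 3, it becomes almost surely consistent once the outcome has three relevant variables.

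Massidda et al. (2026) also prove that at most one consistent extension has non-collinear outgoing coefficients. Their proof holds the coefficients of the initial variables fixed, and part 4 shows that this is essential. When $r_O>n$, almost surely *every* partition qualifies, each with its own treatment and outcome coefficients.

Part 3 shows that a general criterion for almost sure consistency would determine all the numbers $\alpha\#\beta$, a classical problem in topology. Two known facts give concrete cases (Shapiro, 2000; Sumi et al., 2017).

- $\alpha\#\beta=\alpha+\beta-1$ exactly when the binary expansions of $\alpha-1$ and $\beta-1$ have no digit one in the same position. So, in part 3, $P$ jumps directly from zero to one exactly when this holds for $k$ and $r_T-1$.
- $\alpha\#\alpha=\alpha$ exactly when $\alpha\in\{1,2,4,8\}$. So, in part 3 with $k=r_T-1$ and $r_O=n$, we have $P<1$ exactly when $r_T\in\{2,4,8\}$. The obstructions come from the complex numbers, the quaternions and the octonions.

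## 5 Computing with Unknown Abstraction Functions

Theorem 7 shows that almost every consistent model has finitely many abstraction functions up to scale exactly when $\delta=\ell$. Finiteness is weaker than uniqueness, since Example 8(b) has two. We now decide uniqueness from the graph, and then turn to specific weights.

### 5.1 Uniqueness of the Abstraction Function

Index the coordinates of $\mathbb R^N$ by the nodes and labels of the split graph, so that $N=d+\sum_i r_i+\sum_i c_i$. For an edge $e$, let
$$a_e=\mathbf 1_{\text{head}(e)}-\mathbf 1_{\text{tail}(e)}-\mathbf 1_{\text{label}(e)},$$
omitting the last term if $e$ has no label. Collect the unknowns in a vector $p$, with $p_v=s_v$, $p_{v^\circ}=t_v$ and $p_{ij}=m_{ij}$. In monomial notation, Equations (1) and (2) become
$$\sum_{e\in\varphi}w_e\,p^{a_e}=1\qquad\text{for every fan }\varphi.\tag{3}$$
We call $z_e=w_ep^{a_e}$ the *share* of $e$, and $a_\varphi(z)=\sum_{e\in\varphi}z_ea_e$ the *row* of $\varphi$.

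For a set $D$ of fans, consider the vectors $a_e$ of the edges in those fans. Let $L_D$ be their real span, $\operatorname{rk}(D)$ their rank, and $\operatorname{rk}_2(D)$ their rank modulo two. Let $\Gamma_D$ be the group of all $\xi\in(\mathbb R\setminus\{0\})^N$ with $\xi^{a_e}=1$ for these edges.

Algorithm 1 grows a set $D$ of fans whose shares must agree across all abstractions of the same model. Generic quantities are treated as indeterminates.

**Algorithm 1 (Uniqueness Test).**

1. Let $D$ be the set of fans whose rows $a_\varphi(z)$ take part in a linear relation among the rows, for generic $z$.
2. If $\operatorname{rk}_2(D)<\operatorname{rk}(D)$, return *not unique*.
3. If $\operatorname{rk}(D)=N-b$, return *unique*.
4. Take a generic $\xi\in\Gamma_D$. For each fan $\varphi\notin D$, take generic $(z_e)_{e\in\varphi}$ with $\sum_{e\in\varphi}z_e(\xi^{a_e}-1)=0$, and set $g_\varphi=\sum_{e\in\varphi}z_e\xi^{a_e}a_e$.
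5. Let $J$ be the set of fans whose vectors $g_\varphi$ take part in a linear relation modulo $L_D$. If $J=\emptyset$, return *not unique*. Otherwise, add $J$ to $D$ and go to line 2.

**Theorem 12 (Correctness of the Uniqueness Test).** Let $R$ be graphically consistent and sufficient. Algorithm 1 returns *unique* if and only if almost every $W\in\mathcal C$ has exactly one consistent abstraction function up to scale. It can be run in randomized polynomial time with bounded error.

*Proof.* See Appendix A.6.

Line 2 is specific to real coefficients, and it detects the sign ambiguity in Example 8(b). With relevant sets of size three and one cycle winding three times, the square root becomes a cube root and the abstraction is unique.

### 5.2 Consistency for Given Weights

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

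**Theorem 13 (Hardness of Parametric Consistency).** Given a linear ANM with positive integer weights and a minimal sufficient extension of a treatment and an outcome, deciding parametric consistency is $\exists\mathbb R$-complete. This holds even if every new relevant set has two elements.

*Proof.* See Appendix A.7.

On the instances in the proof, consistency reduces to a collinearity check once the outcome coefficients are supplied. The coefficients that dataRSE takes as input therefore remove a computational obstacle.

## 6 Related Work

The closest works are Massidda et al. (2024, 2026). The first characterizes and samples the low-level models that realize a given abstraction. The second defines the MiSE and parametric consistency, and it derives necessary conditions for fixed initial coefficients. Neither determines the size of $\mathcal C$.

With complete connections and no edges inside blocks, Equation (2) describes subrepresentations of a quiver representation that have dimension one at each vertex. Generic existence over $\mathbb C$ goes back to Schofield (1992), and Muller et al. (2023) compute the dimension and degree of the solution variety. Proposition 9 and Theorem 11(1) are real counterparts of such counts. Those results do not cover sparse low-level graphs, and they do not separate positive probability from probability one over $\mathbb R$.

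Sturmfels (1994) computed the codimension of the solvable complex polynomial systems with prescribed supports, and Jensen and Yu (2013) evaluated it by matroid intersection. The rank argument and the algorithm in Theorem 7 follow theirs. What is new there is the reduction of abstraction to this form and the resulting criterion on circulations. Esterov and Gusev (2015) classify the generic sparse systems with one complex solution, whereas Theorem 12 concerns the real solutions of a generic solvable system. The difference $\delta-\ell$ and line 1 of Algorithm 1 are modelled on the use of stresses in rigidity theory (Calladine, 1978; Gortler et al., 2010).

The parity argument in Theorem 11 is the method of Hopf (1941). Sumi et al. (2017) found an analogous role for $\alpha\#\beta$ in the typical ranks of real tensors. The encoding in Theorem 13 adapts the Veronese construction with which Reineke (2013) realizes projective varieties as quiver Grassmannians.

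## 7 Conclusion

The low-level graph decides whether a sufficient extension needs fine-tuning, and the answer is computable in polynomial time. An extension with $\delta=0$ imposes no equality on the weights. Finding such an abstraction by fitting the outcome coefficients is therefore not, on its own, evidence of special structure.

Theorems 7 and 12 hold for all graphs. We determined the threshold for probability one only for complete treatment–outcome graphs, with a wide or a narrow treatment. Intermediate treatment sizes and deeper graphs remain open, as does a deterministic version of Algorithm 1.

## Appendix A. Proofs

We use the notation of Section 5.1. There are $f=d+\sum_ir_ic_i$ fans, so
$$f-N+b=\ell.\tag{4}$$
Let $\Delta$ be the affine space of edge vectors $z$ that sum to one on every fan.

Rescaling each $Y_i$ by $\gamma_i\ne0$ multiplies $s_v$ and $t_v$ by $\gamma_i$ for $v\in B_i$, and it multiplies $m_{ij}$ by $\gamma_j/\gamma_i$. These multipliers form a closed subgroup $\Gamma_0\cong(\mathbb R\setminus\{0\})^b$ that fixes every monomial $p^{a_e}$. In particular, the vectors $a_e$ span at most $N-b$ dimensions.

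### A.1 Lemma 4

Given the supports of $T$, $S$ and $M$, Equations (1) and (2) are entries of the matrix identity
$$(I-W)S=T(I-M).\tag{5}$$
By (B1), all its other entries read $0=0$.

**Necessity.** Since $S$ has no zero row, $\mathcal H(\mathbf eS)$ depends on every exogenous term. Hence only the empty low-level intervention can match the empty abstract one. This gives $(I-W)^{-1}T=S(I-M)^{-1}$, which is (5).

**Sufficiency.** Assume (5). For each intervened $Y_i$, fix the variables of $R_i$ at values that give $Y_i$ the required value. Let $\mathbf x$ be the low-level solution, and let $\mathbf y=\mathbf xT$. If $Y_j$ is not intervened, then neither is any variable of $B_j$. Hence
$$(\mathbf eS)_j=(\mathbf x(I-W)S)_j=(\mathbf y(I-M))_j,$$
which is the structural equation of $Y_j$. Thus $\mathbf y$ is the solution of the intervened abstract model.

Finally, $T$ determines $s$ through (1) by acyclicity, and then $M$ through (2). ∎

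### A.2 Theorem 7

**Multilinearity.** We use the following observation repeatedly.

> **(M)** For each $\varphi$ in a set of fans, let $g_\varphi\in\operatorname{span}\{a_e:e\in\varphi\}$. If these vectors are independent modulo a subspace $L$, then so are the vectors $a_e$ for some choice of one edge per fan. So are the rows $a_\varphi(z)$, for all $z\in\Delta$ outside a proper algebraic subset.

To see this, expand the non-zero wedge product of the $g_\varphi$ in $\mathbb R^N/L$. Some term is non-zero, which gives the choice of edges. Any witness extending this choice has its indicator vector in $\Delta$. So the wedge product of the rows is a non-zero polynomial on $\Delta$.

The hidden circulations of a witness are exactly the linear relations among its $f$ vectors $a_e$. By (M), the largest rank of the matrix $A(z)$ with rows $a_\varphi(z)$ is therefore $f-\delta$. This rank is attained for almost every $z\in\Delta$.

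**The solution manifold.** Let $\mathcal I$ be the set of pairs $(W,p)$ with non-zero entries that satisfy (3). A fan containing a low-level edge has a weight that occurs in no other equation. Each remaining fan gives an equation $t_v/s_v=1$, and these involve disjoint variables. So the $f$ equations have independent differentials, and $\mathcal I$ is a manifold of dimension $q+N-f$.

The triple $(s,m,z)$ gives global coordinates on $\mathcal I$. Indeed, any $s$, $m$ and $z\in\Delta$ with non-zero entries determine $t_v=z_{v\to v^\circ}s_v$ and then $w_e=z_ep^{-a_e}$.

**Dimension of the image.** Let $\pi:\mathcal I\to\mathbb R^q$ be the projection to $W$. Its image is $\mathcal C$ by Lemma 4. The Jacobian of (3) with respect to $\log|p|$ is $A(z)$. Hence the kernel of $d\pi$ has dimension $N-\operatorname{rank}A(z)$, and
$$\operatorname{rank}d\pi=q-f+\operatorname{rank}A(z).$$
The maximum is $q-\delta$, attained on a dense open subset of $\mathcal I$. Thus $\dim\mathcal C=q-\delta$. If $\delta=0$, then $\pi$ is a submersion at some point with positive $(s,m,z)$. This gives the open set of positive weights.

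**Dimension of the fibres.** The points of non-maximal rank have an image of dimension less than $q-\delta$. Over any other point of $\mathcal C$, the constant rank theorem makes the fibre a manifold of dimension $N-f+\delta$. We factor out $\Gamma_0$ by setting one $t_v$ in each relevant set to one. By (4), this leaves dimension $\delta-\ell$.

**Computation.** The number $f-\delta$ is the largest size of a set of edges that has at most one edge per fan and independent vectors $a_e$. This is an intersection problem for a partition matroid and a matroid represented by a $\{0,\pm1\}$ matrix. It is solvable in polynomial time (Edmonds, 1970). ∎

### A.3 Proposition 9

**Lower bound.** Restrict a witness to the unlabelled fans in the blocks of $U$ and the fans labelled by edges inside $U$. Say that these $f_U$ fans involve $N_U$ coordinates. Their vectors $a_e$ are orthogonal to $|U|$ independent rescaling directions. So they satisfy at least $f_U-N_U+|U|$ independent relations. This number is $\ell(U)$, by the count that gives (4).

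**Upper bound.** Choose $z\in\Delta$ as follows. In the fan of a relevant $v$, put share one on $v\to v^\circ$ and zero elsewhere. In the fans labelled $ij$, use only edges into $R_j$. The latter shares form an arbitrary $r_i\times r_j$ matrix $Z_{ij}$ with unit row sums.

A vector in $\ker A(z)$ takes equal values at $v$ and $v^\circ$. Its values at non-relevant variables are determined by the others. Its restrictions $\eta_i$ to the sets $R_i$ and its label coordinates $\mu_{ij}$ are constrained only by
$$Z_{ij}\eta_j=\eta_i+\mu_{ij}\mathbf 1.$$
Modulo constant vectors, this reads $\bar Z_{ij}\bar\eta_j=\bar\eta_i$, where $\bar Z_{ij}$ is an arbitrary $(r_i-1)\times(r_j-1)$ matrix. Thus $\dim\ker A(z)$ is $b$ plus the dimension of the solution space of this reduced system.

Stratify the solving pairs $(\bar Z,\bar\eta)$ by $U=\{i:\bar\eta_i=0\}$. In a non-empty stratum, $U$ contains the parents of its members. Each edge $i\to j$ with $j\notin U$ imposes $r_i-1$ independent conditions on $\bar Z_{ij}$, and the other edges impose none. So the dimension of the stratum exceeds the number of entries of $\bar Z$ by
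$$\sum_{i\notin U}(r_i-1)-\sum_{i\to j,\ j\notin U}(r_i-1)=\ell(U)-\ell.$$
For almost every $\bar Z$, we get $\dim\ker A(z)\le b+\max_U\ell(U)-\ell$. By (4),
$$\delta\le f-N+\dim\ker A(z)\le\max_U\ell(U).\qquad∎$$

### A.4 Corollary 10

**New variables have at least two children.** Suppose that a new $Y_i$ has at most one child, and delete its relevant set from $R'$. By (B1), a path leaves a block of $R'$ only through a relevant variable of that block. So a path from $B_j$, with $j\ne i$, meets $R_j$ before any other relevant set. A path from $B_i$ can leave it only for the block of the child of $Y_i$. After the deletion, every variable therefore still lies in at most one block, contradicting minimality.

Hence all sinks are initial variables, and the inequality follows from $\delta\ge\ell$.

**Fixed coefficients.** In the coordinates $(s,m,z)$ on $\mathcal I$, prescribing $t_v$ determines $s_v=t_v/z_{v\to v^\circ}$. Doing so on the sinks lowers the dimension by $\sum_{\text{sinks}}r_i$. Rescaling the non-sinks still acts freely on each fibre of $\pi$. By (4), the admissible weights have dimension at most
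$$q-\ell-\sum_{\text{sinks}}(r_i-1)=q-\sum_{\text{non-sinks}}(c_i-1)(r_i-1).$$
This is less than $q$ if some new variable has $r_i\ge2$. ∎

### A.5 Theorem 11

Proposition 9 gives $\delta=\max\{0,\,n-k-r_O+1\}$, so part 1 follows from Theorem 7.

Let $C$ be the matrix of weights from $R_T$ to $R_O$. Let $A_i$ and $A_i'$ be the matrices of weights from the $i$-th new set to $R_T$ and $R_O$. Here $s=t$. Writing $t_T,t_O,t_i$ for the coefficient vectors of the abstract variables, Equation (2) reads
$$Ct_O=m_{TO}t_T,\qquad A_it_T=m_{iT}t_i,\qquad A_i'\,t_O=m_{iO}t_i.\tag{6}$$
A *relaxed solution* of (6) consists of unit vectors $t_T,t_O,t_i$ and arbitrary real coefficients $m$, with zero entries allowed.

**Relaxed solutions suffice.** Let $\mathcal P$ be the manifold of all such tuples $(t,m)$. At each point of $\mathcal P$, the equations (6) are independent affine conditions on $W\in\mathbb R^q$. So the solving triples $(W,t,m)$ form an affine bundle $\mathcal E$ over $\mathcal P$. By Sard's theorem, for almost every $W$ the relaxed solutions form a possibly empty manifold of pure dimension $\dim\mathcal E-q$.

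The tuples with a zero entry, or with two collinear pairs $(m_{iT},m_{iO})$, form a semialgebraic subset of $\mathcal P$ of smaller dimension. The part of $\mathcal E$ above this subset has dimension less than $\dim\mathcal E$. For almost every $W$, its fibre is therefore empty or of dimension less than $\dim\mathcal E-q$. Consequently, almost every $W$ that has a relaxed solution also has one with no zero entry and with pairwise non-collinear outgoing coefficients.

**Part 4.** If $r_O>n$, some unit vector $t_O$ satisfies the $n$ linear equations $A_i'\,t_O=A_iCt_O$. Choose unit vectors with $Ct_O\in\mathbb Rt_T$ and $A_it_T\in\mathbb Rt_i$. They give a relaxed solution.

**Part 2, existence.** Since $r_T\ge r_O$, the matrix $C$ is almost surely injective. On $\mathbb{RP}^{r_O-1}\times(\mathbb{RP}^1)^k$, with coordinates $[t]$ and $[\lambda_i:\mu_i]$, consider the $n$ bilinear equations
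$$\mu_iA_i'\,t-\lambda_iA_iCt=0\qquad(1\le i\le k).$$
They define a section of a sum of $n$ line bundles. In the cohomology ring $\mathbb F_2[x,y_1,\dots,y_k]/(x^{r_O},y_1^2,\dots,y_k^2)$, its top Stiefel–Whitney class is
$$\prod_{i=1}^k(x+y_i)^{r_i}=\prod_{i=1}^k\big(x^{r_i}+r_ix^{r_i-1}y_i\big).$$
The monomial $x^{n-k_{\rm odd}}\prod_{r_i\text{ odd}}y_i$ has coefficient one, and it is non-zero when $r_O>n-k_{\rm odd}$. Every section of a bundle with non-zero top class has a zero (Milnor and Stasheff, 1974). At a zero, $A_iCt$ and $A_i'\,t$ lie on a common line for each $i$. Normalizing $t$, $Ct$ and generators of these lines gives a relaxed solution.

**Part 2, obstruction.** Suppose that $r_O\le n-k_{\rm odd}=\sum_i2\lfloor r_i/2\rfloor$. View $\mathbb C^{\lfloor r_i/2\rfloor}$ as a real subspace of $\mathbb R^{r_i}$. Choose maps $A_i'$ into these subspaces with no common non-zero kernel vector. Choose $C$ injective, and choose $A_i$ with $A_iC=\sqrt{-1}\,A_i'$.

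For every unit vector $t$, some pair $A_iCt$, $A_i'\,t$ is then linearly independent over $\mathbb R$. By compactness, this property holds on an open set of weights. It rules out (6), so $P<1$.

**Part 3, existence.** Set $A_0=I$ and $A_0'=C$. Stack $A_0',\dots,A_k'$ into an $(n+r_T)\times r_O$ matrix $A'$, and let $h=n+r_T-r_O$. Define a linear map
$$\Lambda:\mathbb R^{k+1}\otimes\mathbb R^{r_T}\to\mathbb R^{n+r_T},\qquad\Lambda(\lambda\otimes u)=(\lambda_iA_iu)_{i=0}^k.$$
Since $r_T\le r_i$, almost surely every $A_i$ is injective, and hence so is $\Lambda$. Almost surely, the quotient $\mathbb R^{n+r_T}/\operatorname{im}A'$ also has dimension $\max\{0,h\}$.

If $h<(k+1)\#r_T$, the bilinear map that $\Lambda$ induces into this quotient is singular. So $A'\,t=\Lambda(\lambda\otimes u)$ for some $t$ and some non-zero $\lambda$ and $u$. Injectivity of $\Lambda$ gives $t\ne0$. Normalizing $t$, $u$ and the vectors $A_iu$ gives a relaxed solution.

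**Part 3, obstruction.** Suppose that $h\ge(k+1)\#r_T$. Fix injective maps $A_i$ and a nonsingular bilinear map $\mathbb R^{k+1}\times\mathbb R^{r_T}\to\mathbb R^h$. Since $\Lambda$ is injective, this map has the form $(\lambda,u)\mapsto Q\Lambda(\lambda\otimes u)$ for a linear $Q:\mathbb R^{n+r_T}\to\mathbb R^h$. The kernel of $Q$ has dimension at least $r_O$, so we can choose an injective $A'$ with $QA'=0$.

For all unit vectors $\lambda$ and $u$, the columns of $A'$ together with $\Lambda(\lambda\otimes u)$ are then independent. By compactness, this holds on an open set of weights. A solution of (6) with non-zero entries would contradict it, with $u=t_T$, $\lambda_0=m_{TO}$ and $\lambda_i=m_{iO}/m_{iT}$. Hence $P<1$. ∎

### A.6 Theorem 12

**Reduction to shares.** Let $(W,p)\in\mathcal I$ have shares $z$. The solutions of (3) for the same $W$ are the entrywise products $p\xi$, where
$$\sum_{e\in\varphi}z_e\xi^{a_e}=1\qquad\text{for every fan }\varphi.\tag{7}$$
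Uniqueness up to scale means that every solution of (7) lies in $\Gamma_0$. The points of $\mathcal I$ where this fails form a semialgebraic union of fibres of $\pi$. By Appendix A.2, this union has full dimension in $\mathcal I$ exactly when its image has full dimension in $\mathcal C$. Since $(s,m,z)$ are coordinates on $\mathcal I$, we must decide whether (7) has only solutions in $\Gamma_0$ for almost every $z\in\Delta$.

In logarithmic coordinates, the equation of $\varphi$ has gradient $g_\varphi=\sum_{e\in\varphi}z_e\xi^{a_e}a_e$. The group $\Gamma_D$ is the product of $\exp(L_D^\perp)$ and a group of $2^{N-\operatorname{rk}_2(D)}$ sign vectors.

A basis of the saturated lattice $L_D^\perp\cap\mathbb Z^N$ stays independent modulo two. So, if $\operatorname{rk}_2(D)=\operatorname{rk}(D)$, the monomial map with these exponents parametrizes all of $\Gamma_D$ by $(\mathbb R\setminus\{0\})^{N-\operatorname{rk}(D)}$. Genericity in line 4 refers to these parameters.

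Say that $\xi$ *freezes* a fan if $\xi^{a_e}=1$ on all its edges. Call a set $D$ of fans *rigid* if, for almost every $z$, every solution of the equations of $D$ freezes all the fans of $D$.

**Step 1: Transversality.** Fix sets of fans $D'\subseteq D''$. Let $\xi$ range over the open subset of $\Gamma_{D'}$ that freezes no fan of $D''\setminus D'$. If $\xi$ solves the equation of such a fan $\varphi$, then the numbers $\xi^{a_e}$, $e\in\varphi$, are not all equal, since otherwise they would all equal one. So this equation has a non-zero derivative along $\Delta$ in the shares of $\varphi$, which occur in no other equation. Sard's theorem, applied to the finitely many pairs $(D',D'')$, gives the following.

> **(T)** For almost every $z$, if $\xi$ solves the equations of $D''$ and freezes exactly the fans $D'$ among them, then the gradients $g_\varphi$, $\varphi\in D''\setminus D'$, are independent modulo $L_{D'}$.

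**Step 2: The initial set is rigid.** Let $D$ be the set in line 1, and let $z$ satisfy (T). Suppose that $\xi$ solves the equations of $D$ and freezes exactly $D'\subseteq D$. By (T) and (M), the generic rows of $D\setminus D'$ are independent modulo $L_{D'}$. But the generic rows of $D$ satisfy a relation with all coefficients non-zero, and those of $D'$ lie in $L_{D'}$. Hence $D'=D$.

**Step 3: The remaining fans are independent.** Let $D$ be rigid and contain the initial set, and take a generic $z$. By (M), the Jacobian of the equations of $D$ has its largest possible rank $h$ at $\xi=\mathbf 1$. So their solutions near $\mathbf 1$ form a manifold of dimension $N-h$. By rigidity, this manifold lies in $\Gamma_D$, so $h\ge\operatorname{rk}(D)$. Thus the rows of $D$ span $L_D$.

No other row takes part in a relation, so the other rows are independent modulo $L_D$. By (M), we can choose an edge $e_\varphi$ in each fan $\varphi\notin D$ so that the vectors $a_{e_\varphi}$ are independent modulo $L_D$. In particular,
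$$\operatorname{rk}(D)+f-|D|\le N-b.\tag{8}$$
Moreover, $\xi^{a_{e_\varphi}}\ne1$ for generic $\xi\in\Gamma_D$, so the constraint in line 4 can be solved for $z_{e_\varphi}$.

**Step 4: Line 5 preserves rigidity.** Let $D$ be as in Step 3, with $\operatorname{rk}_2(D)=\operatorname{rk}(D)$. For almost every $z$, a solution $\xi$ of the equations of $D\cup J$ freezes a subset $D'$ with $D\subseteq D'\subseteq D\cup J$. By (T), the gradients of $J\setminus D'$ are independent modulo $L_{D'}$.

Because these fans are not frozen, their constraints in line 4 define hyperplanes that vary continuously near $\xi$. So the independence holds on an open set of the parameters of line 4, and hence generically. But the generic vectors $g_\varphi$, $\varphi\in J$, satisfy a relation modulo $L_D$ with all coefficients non-zero. Reducing this relation modulo $L_{D'}$ shows that $J\subseteq D'$. Hence $D\cup J$ is rigid.

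**Step 5: The answers are correct.** At line 3, we have $\Gamma_D=\Gamma_0$, so rigidity gives uniqueness.

For the other two answers, it suffices to find $z\in\Delta$ and a solution $\xi\in\Gamma_D\setminus\Gamma_0$ of (7) whose gradients $g_\varphi$, $\varphi\notin D$, are independent modulo $L_D$. The implicit function theorem on $\Gamma_D$ then gives a solution outside $\Gamma_0$ for every nearby $z$.

At line 2, take the edges $e_\varphi$ of Step 3 together with the edges of $D$. By (8), their vectors have rank less than $N-b$ modulo two. So more than $2^b$ sign vectors $\xi$ satisfy $\xi^{a_e}=1$ on all these edges, and one of them lies outside $\Gamma_0$. In each fan $\varphi\notin D$, put share one on $e_\varphi$ and zero elsewhere. Then $\xi$ solves (7), with $g_\varphi=a_{e_\varphi}$.

At line 5, the generic $\xi$ lies outside $\Gamma_0$, because $\operatorname{rk}(D)<N-b$. The numbers $z_e$ chosen for a fan $\varphi\notin D$ have a non-zero sum. Otherwise, the constraint in line 4 would be equivalent to $\sum_ez_e=0$. The vectors $a_e$ of $\varphi$ would then agree modulo $L_D$, which gives $g_\varphi\in L_D$ and contradicts $J=\emptyset$. Rescaling each fan to have sum one gives the required $z$.

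**Running time.** There are at most $f+1$ rounds. The ranks and lattice bases of integer matrices are computable in polynomial time. By repeated squaring, the vectors in lines 1 and 4 have entries given by arithmetic circuits of polynomial size. A vector takes part in a relation exactly when deleting it preserves the rank. These ranks reduce to identity testing for arithmetic circuits, which takes randomized polynomial time (Ibarra and Moran, 1983). ∎

### A.7 Theorem 13

Membership in $\exists\mathbb R$ follows from Lemma 4. For hardness, we reduce from deciding whether integer polynomials of degree at most two have a common real zero, which is $\exists\mathbb R$-complete (Schaefer and Štefankovič, 2017). Replace each unknown by a difference of two new unknowns. The resulting system, in $y_1,\dots,y_h$, has a positive solution whenever it has a real one.

**Constraints.** Introduce coordinates $t_{\alpha\beta}$ for $0\le\alpha\le\beta\le h$, standing for $y_\alpha y_\beta$ with $y_0=1$. Each polynomial becomes a difference $F^+(t)-F^-(t)$ of linear forms with non-negative integer coefficients. Impose
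$$t_{00}t_{\alpha\beta}=t_{0\alpha}t_{0\beta}\qquad(1\le\alpha\le\beta\le h)$$
and, for each polynomial,
$$\big(t_{00}+F^+(t)\big)\,t_{00}=\big(t_{00}+F^-(t)\big)\,t_{00}.$$
Every constraint has the form $F_1F_4=F_2F_3$, with non-zero linear forms $F_1,\dots,F_4$ whose coefficients are non-negative integers.

**The model.** Index both $R_T$ and $R_O$ by the coordinates of $t$. Join each variable of $R_T$ to its counterpart in $R_O$ by an edge of weight one. For each constraint, add a relevant set of two variables. The first has the coefficients of $F_1$ as its weights into $R_T$, and those of $F_2$ as its weights into $R_O$. The second uses $F_3$ and $F_4$ in the same way. A zero coefficient means that there is no edge.

All variables are relevant, and each added variable has children in both $R_T$ and $R_O$. So the added pairs form a minimal sufficient extension of $\{R_T,R_O\}$.

**Equivalence.** In a consistent abstraction, Equation (2) makes the treatment vector proportional to the outcome vector $t$. It also makes $(F_1(t),F_3(t))$ and $(F_2(t),F_4(t))$ proportional to the vector of the corresponding pair. So all the constraints hold. Since $t_{00}\ne0$, the numbers $y_\alpha=t_{0\alpha}/t_{00}$ solve the system.

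Conversely, a positive solution gives a positive $t$ that satisfies the constraints. Use $t$ for both the treatment and the outcome, and use $(F_1(t),F_3(t))$ for each pair. Then Equations (1) and (2) hold with positive coefficients, and Lemma 4 gives parametric consistency. ∎
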